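# Constant-Overhead Encrypted Policy Synthesis for General Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Bellman equation of a general finite Markov decision process can be solved over fully homomorphic encryption with only a constant factor more operations than unencrypted value iteration. No regularization, deterministic dynamics, action gap, or interaction with the client is needed. A single encrypted minimum with accuracy $\varepsilon$ requires multiplicative depth $\Theta(\log(1/\varepsilon))$, but we prove that this cost need not recur at each iteration. For effective horizon $H$ and $m$ actions, our algorithm has depth $O(H\log m\,\log(1/\varepsilon))$, which is optimal among bounds independent of the number of states. It tolerates worst-case encryption errors with an error floor of optimal order. The method also solves strongly convex box-constrained quadratic programs in depth linear in $\log(1/\varepsilon)$. It evaluates any bounded circuit with $d$ layers of two-input arithmetic, min, and max gates in the optimal depth $O(d+\log(1/\varepsilon))$.

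## I. INTRODUCTION

Model-based reinforcement learning (RL) computes a policy from a model of the environment. Such models are often proprietary, so a client who outsources the computation would like to hide the model from the server. Encrypted control [2], [3] pursues this goal with homomorphic encryption (HE), under which the server can add and multiply numbers that it cannot read.

The main obstacle is the minimum in the Bellman equation, which is not a polynomial. The projection step of model predictive control (MPC) poses the same difficulty. The literature offers three ways around it.

The first is to let the client decrypt and compare at every iteration [4], [6]. This requires the client to remain online.

The second is to change the problem. Suh, Jang, Teranishi, and Tanaka [1] observed that relative-entropy-regularized RL has a linear value iteration (VI), which the server can run alone; see also [5]. This linearity relies on deterministic transitions and an undiscounted cost, and the resulting policy is optimal for the regularized objective. For constrained optimization, [7] uses polynomial penalties and proves asymptotic convergence, while [8] replaces the optimizer by a sampling-based estimator.

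The third is to approximate every comparison by a polynomial [9]–[11]. One minimum with accuracy $\eta$ then costs $\Theta(\log(1/\eta))$ multiplications and as much depth, which is optimal [10]. VI performs on the order of $H\log(1/\varepsilon)$ iterations and needs $\eta$ on the order of $\varepsilon/H$. Encryption therefore multiplies both the depth and the cost of the minimizations by $\log(H/\varepsilon)$. To our knowledge, no published non-interactive method for general Markov decision processes (MDPs) avoids this factor.

This paper shows that the cost of a single comparison does not accumulate along a computation. We make four contributions:

- We propose *Encrypted Tracking VI*, which solves unregularized stochastic MDPs, either discounted or with an absorbing state. Each comparison costs a fixed number of multiplications, regardless of the accuracy and the horizon. We prove linear convergence under worst-case encryption errors (Theorem 1).
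- We extend the method to contractions built from affine maps, min, and max, in any norm. For input-constrained MPC, this reduces the dependence on the accuracy from $\log^2(1/\varepsilon)$ to $\log(1/\varepsilon)$ (Theorem 2).
- We prove that in any bounded circuit with min and max gates, the number of layers and the number of bits of precision contribute additively to the depth (Theorem 3).
- We give unconditional lower bounds that match the depth in Theorems 1 and 3 and the dependence on $\varepsilon$ in Theorem 2 (Theorem 4).

Several ingredients are classical. Newton's iteration for the inverse square root is standard in secure computation [12], [13], and warm-starting Newton's method along a path is the principle of interior-point methods [14]. Our update resembles delta modulation with a shrinking quantizer [15], [16]. The polynomial $3v^2-2v^3$ is a known tool for cleaning approximate bits [10], [17]. The schedule in Theorem 3 is inspired by on-line arithmetic [18], which achieves additive latency for numbers given digit by digit. Here each number occupies one encrypted slot, and its digits are not available. The new element is a comparison that keeps its state between iterations, coupled with an update that moves slowly enough for that state to stay valid.

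*Notation:* The (induced) infinity norm is $\|\cdot\|$. Absolute values, minima, and inequalities of vectors are element-wise, and a scalar added to a vector is added to each element. We write $R(t):=\sqrt{1+t^2}$.

## II. PRELIMINARIES

### A. Fully Homomorphic Encryption and the Cost Model

We use the CKKS cryptosystem [19] with bootstrapping [20], and identify a ciphertext with the value to which it decrypts. An *encrypted program* is a fixed sequence of additions and multiplications. Following [1, Lemmas 1 and 4], we model its errors as follows, for encrypted values bounded by an absolute constant.

- **(M-1)** Additions and subtractions of ciphertexts are exact, as are additions of and multiplications by public integers.
- **(M-2)** A product of two ciphertexts, or of a ciphertext and a public real number, adds an error of at most $\delta$. This includes any bootstrapping that follows the product.
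- **(M-3)** An affine map with public or encrypted coefficients is evaluated by a constant-depth routine with error at most $\beta$ in each coordinate. This includes the error from encrypting the coefficients.

Within these bounds, errors may be adversarial. CKKS slots are complex. Conjugation after each product keeps the imaginary parts at the noise level, and we absorb this in $\delta$.

For ring dimension $N$, scaling factor $\Delta$, and $S$ variables, the estimates in [1] are $\delta\in O(N/\Delta)$ and $\beta\in O(SN/\Delta)$. By enlarging $\beta$, we assume $\beta\ge400\delta$. A public number $\sigma$ is an *admissible scale* if $25\beta\le\sigma\le1$. In that case,

$$\beta\le0.04\,\sigma,\qquad \delta\le10^{-4}\sigma. \tag{1}$$

The *depth* of a program is the largest number of ciphertext–ciphertext products along a path. It governs the number of sequential bootstrappings. Counting products with public constants as well would change our upper bounds only by constant factors.

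### B. Model-Based Reinforcement Learning

Consider an MDP with $S$ states and $m\ge2$ actions. Action $u$ has cost vector $C_u$ and transition matrix $P_u$. We treat two settings, each with a public *effective horizon* $H\ge1$.

- **(A-1)** *Discounted cost.* The discount factor is $\gamma=1-1/H$, and $0\le C_u\le1/H$. We set $A_u:=\gamma P_u$.
- **(A-2)** *Undiscounted cost.* An additional cost-free absorbing state is reachable from every state. On the other $S$ states, $1/H\le C_u\le1$, and the optimal value is at most $1$. We let $A_u$ be the restriction of $P_u$ to these states.

For nonnegative costs in (A-1) and positive costs in (A-2), the numerical bounds amount to a choice of units and of $H$. Setting (A-2) is that of [1], with stochastic transitions allowed and the regularizer removed.

In both settings, the optimal value $V^*$ satisfies $V^*=TV^*$ (see [21] for (A-2)), where

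$$TV:=\min_u Q_u(V),\qquad Q_u(V):=C_u+A_uV. \tag{2}$$

Note that $A_u\ge0$ and $\|A_u\|\le1$. A stationary policy $\pi$ has value $V^\pi=\sum_{t\ge0}A_\pi^tC_\pi$.

Let $\xi$ be the all-ones vector under (A-1), and let $\xi:=V^*$ under (A-2). Then $0\le V^*\le\xi\le1$. This vector appears only in the analysis. The next lemma collects two standard estimates.

**Lemma 1.** *Under (A-1) or (A-2), the following hold.*

*(i) If $E\in[0,1]$ and $|V-V^*|\le E\xi$, then $|TV-V^*|\le E\xi-E/H$.*

*(ii) If $C_\pi+A_\pi V^*\le V^*+e$ with $0\le e\le1/(2H)$, then $V^\pi\le V^*+2He$.*

*Proof:* Under (A-1), claim (i) is the contraction property of $T$. Under (A-2),

$$Q_u((1\pm E)V^*)=(1\pm E)Q_u(V^*)\mp EC_u .$$

Since $C_u\ge1/H$, this gives

$$T((1+E)V^*)\le(1+E)V^*-E/H,\qquad T((1-E)V^*)\ge(1-E)V^*+E/H.$$

Monotonicity of $T$ yields (i).

For (ii), we have $C_\pi\le(I-A_\pi)V^*+e$. Under (A-1), multiplying by $A_\pi^t$ and summing over $t$ gives $V^\pi\le V^*+He$. Under (A-2), we have $e\le HeC_\pi$, so $(1-He)C_\pi\le(I-A_\pi)V^*$. The same summation gives $V^\pi\le V^*/(1-He)\le V^*+2He$. ∎

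## III. MAIN RESULTS: ENCRYPTED POLICY SYNTHESIS WITH CONSTANT OVERHEAD

The algorithm never computes $TV$. It moves each entry of $V$ by a small step toward the corresponding entry of $TV$, which requires only a rough sign of $TV-V$ at a scale $\sigma$. Computing this sign from scratch costs depth on the order of $\log(1/\sigma)$. However, the steps have size $O(\sigma)$, so the argument changes by only $O(\sigma)$ between iterations. We show that the sign can then be updated at constant cost.

### A. HE-Friendly Tracking of a Minimum

We call $p$ a *sign bit of $a$ at scale $\sigma$* if $p\in[-0.05,1.05]$ and

$$a\ge3\sigma\ \Rightarrow\ p\ge0.95,\qquad a\le-3\sigma\ \Rightarrow\ p\le0.05 .$$

We obtain sign bits from the smooth sign $t/R(t)$, with $t=a/\sigma$, by storing an approximation of $1/R(t)$. We say that $y$ is *locked to $(a,\sigma)$* if

$$y\,R(a/\sigma)\in[0.96,\,1.01].$$

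For encrypted $y,a$ and public $\sigma$, the routine $\mathsf{Track}(y,a,\sigma)$ is as follows.

1. Set $y\leftarrow\frac34y$.
2. Repeat four times: $\ s\leftarrow\sigma^{-1}(ay)$, then $y\leftarrow\frac12\big(y\,(3-y^2-s^2)\big)$.
3. Set $s\leftarrow\sigma^{-1}(ay)$, and return $y$ and $p:=\frac12(1+s)$.

It uses $17$ ciphertext–ciphertext products and has depth $13$.

**Lemma 2.** *Let $y$ be locked to $(\bar a,\bar\sigma)$, and let $\sigma$ be admissible. Suppose that*

$$|a-\bar a|\le1.2\bar\sigma,\qquad \sigma/\bar\sigma\in[0.9,\,10/9],\qquad |a|\le4.5 .$$

*Then $\mathsf{Track}(y,a,\sigma)$ returns a value locked to $(a,\sigma)$ and a sign bit of $a$ at scale $\sigma$.*

*Proof:* Put $t:=a/\sigma$, and follow the quantity $w:=yR(t)$ through the routine. Since $R(t)\le5/\sigma$, (1) gives $\delta R(t)\le5\cdot10^{-4}$.

The function $\ln R$ is $\frac12$-Lipschitz, so $R(a/\bar\sigma)/R(\bar a/\bar\sigma)\in[e^{-0.6},e^{0.6}]$. Also, $R(a/\sigma)/R(a/\bar\sigma)$ lies between $1$ and $\bar\sigma/\sigma$. After line 1, therefore,

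$$0.35\le\tfrac34(0.96)(0.9)e^{-0.6}-0.0005\le w\le\tfrac34(1.01)\tfrac{10}9e^{0.6}+0.0005\le1.535 .$$

Consider one pass of line 2 with $0<w\le1.535$. By (M-2),

$$|s-ty|\le\delta/\sigma+\delta\le2\cdot10^{-4}. \tag{3}$$

We have $y^2+(ty)^2=w^2$ and $|ty|\le w$. Hence the computed value of $y^2+s^2$ is within $9\cdot10^{-4}$ of $w^2$. The two remaining products add an error of at most $1.5\delta$ to $y$. With $g(w):=w(3-w^2)/2$, the new value $w^+$ thus satisfies

$$|w^+-g(w)|\le1.535\,(4.5\cdot10^{-4})+1.5\,\delta R(t)<0.002 .$$

On $[0,\infty)$, the function $g$ is concave and at most $1$. Its minimum over an interval is therefore attained at an endpoint. Direct evaluation gives

$$g(0.35)>0.503,\quad g(1.535)>0.494,\quad g(1.002)>0.999,$$
$$g(0.49)>0.676,\quad g(0.67)>0.854,\quad g(0.85)>0.967 .$$

After the four passes, $w$ lies successively in

$$[0.49,1.002],\quad[0.67,1.002],\quad[0.85,1.002],\quad[0.96,1.002].$$

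The returned $y$ is thus locked to $(a,\sigma)$.

In line 3, (3) shows that $s$ is within $2\cdot10^{-4}$ of $wt/R(t)$. Hence $|s|\le1.003$. If $t\ge3$, then $s\ge0.96\cdot3/\sqrt{10}-0.0002>0.91$. Likewise, $s<-0.91$ if $t\le-3$. The last product adds an error of at most $10^{-4}$, so $p$ is a sign bit. ∎

Sign bits can be combined without loss of quality. A *min–max formula* $\varphi:\mathbb R^m\to\mathbb R$ is a binary tree whose $m$ leaves are the arguments and whose inner nodes are min or max. Such a formula is $1$-Lipschitz in $\|\cdot\|$ and satisfies $\varphi(q-z)=\varphi(q)-z$ for scalar $z$. The minimum of $m$ numbers is a formula of height $\lceil\log_2m\rceil$.

**Lemma 3.** *Let $\varphi$ have height $h$. From sign bits of $a_1,\dots,a_m$ at an admissible scale, a sign bit of $\varphi(a)$ at that scale can be computed with $3(m-1)$ products in depth $3h$.*

*Proof:* If $p$ is a sign bit of $a$, then $1-p$ is a sign bit of $-a$. By induction on the tree, it suffices to treat $\min(a,a')$, given sign bits $p,p'$.

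Compute $v:=pp'$ and then $\psi(v):=v^2(3-2v)$. The computed $v$ lies in $[-0.053,1.103]$, where $\psi$ takes values in $[0,1]$. If $\min(a,a')\ge3\sigma$, then $|1-v|\le0.103$, so

$$1-\psi(v)=(1-v)^2(1+2v)\le0.035 .$$

If $\min(a,a')\le-3\sigma$, then $|v|\le0.053$, so $\psi(v)\le0.009$. Evaluating $\psi$ adds an error of at most $5\delta\le0.0005$. The result is therefore a sign bit. ∎

We now assemble these routines. A *follower* for $\varphi$ has encrypted state $(z,y_1,\dots,y_m)$, where $z$ estimates $\varphi(q)$ for a changing input $q\in\mathbb R^m$. It has two operations.

- $\mathsf{Idle}(q,\sigma)$ sets $(y_u,p_u)\leftarrow\mathsf{Track}(y_u,q_u-z,\sigma)$ for every $u$.
- $\mathsf{Step}(q,\sigma)$ performs $\mathsf{Idle}(q,\sigma)$, combines $p_1,\dots,p_m$ into $p$ by Lemma 3, and sets

$$z\leftarrow z+\tfrac\sigma2(2p-1). \tag{4}$$

Either operation uses fewer than $20m$ ciphertext–ciphertext products and has depth at most $13+3h$.

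The follower is *ready for $(\bar q,\bar\sigma)$* if each $y_u$ is locked to $(\bar a_u,\bar\sigma)$ for some $\bar a_u$ with $|\bar a_u-(\bar q_u-z)|\le0.56\bar\sigma$.

**Lemma 4.** *Let the follower be ready for $(\bar q,\bar\sigma)$, and let $\sigma$ be admissible. Suppose that*

$$\|q-\bar q\|\le0.64\bar\sigma,\qquad\sigma/\bar\sigma\in[0.9,\,10/9],\qquad\|q-z\|\le4.5. \tag{5}$$

*After $\mathsf{Idle}(q,\sigma)$ or $\mathsf{Step}(q,\sigma)$, the follower is ready for $(q,\sigma)$. The estimate $z^+$ produced by $\mathsf{Step}$ satisfies $|z^+-z|\le0.56\sigma$. Moreover, for all real $\mu$ and $\rho$,*

$$|z-\mu|\le\rho\ \text{ and }\ |\varphi(q)-\mu|\le\rho-4\sigma\quad\Longrightarrow\quad|z^+-\mu|\le\rho-0.44\sigma. \tag{6}$$

*Proof:* Put $a_u:=q_u-z$. Then $|a_u-\bar a_u|\le0.64\bar\sigma+0.56\bar\sigma=1.2\bar\sigma$. By Lemma 2, the new $y_u$ is locked to $(a_u,\sigma)$. By Lemma 3, $p$ is a sign bit of $\varphi(a)=\varphi(q)-z$. Thus (4) gives $|z^+-z|\le0.55\sigma+\delta\le0.56\sigma$. Readiness follows for both operations.

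For (6), suppose first that $z\ge\varphi(q)+3\sigma$. Then $p\le0.05$, so

$$z^+\le z-0.45\sigma+\delta\le\mu+\rho-0.44\sigma .$$

Otherwise,

$$z^+\le\varphi(q)+3.56\sigma\le\mu+\rho-0.44\sigma .$$

The lower bound on $z^+$ is symmetric. ∎

Two consequences will be used below.

*Rescaling.* Suppose that the follower is ready for $(q,\bar\sigma)$, that $\|q-z\|\le4.5$, and that $\bar\sigma$ and $\sigma$ are admissible. Then $\lceil10|\ln(\sigma/\bar\sigma)|\rceil$ calls of $\mathsf{Idle}$, at geometrically spaced scales, make it ready for $(q,\sigma)$.

*Cold start.* Set $z=0$ and $y_u=1$, so that each $y_u$ is locked to $(0,1)$. If $\|q\|\le1.2$, Lemma 2 shows that $\mathsf{Idle}(q,1)$ makes the follower ready for $(q,1)$. Rescaling then reaches any admissible $\sigma$ in $O(1+\log(1/\sigma))$ calls.

All encrypted values inside these routines are bounded by an absolute constant, as the error model requires. Only the public multiplier $\sigma^{-1}$ is large.

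### B. Encrypted Tracking VI

Given a target accuracy $\varepsilon$, define the public schedule

$$E_k:=\max\Big\{\Big(1-\frac1{10H}\Big)^k,\ \varepsilon\Big\},\qquad\sigma_k:=\frac{E_k}{4.4H},\qquad K:=\lceil10H\ln(1/\varepsilon)\rceil. \tag{7}$$

The client sends encryptions of all $C_u$ and $A_u$. The server keeps one follower for $\varphi=\min$ at each state $x$. Their estimates form the vector $V_k$, with $V_0=0$. Let $q_k(x)\in\mathbb R^m$ denote the values $Q_u(V_k)(x)$, $u=1,\dots,m$, as computed by (M-3). The server proceeds as follows.

1. At every state $x$, cold-start the follower so that it is ready for $(q_0(x),\sigma_0)$.
2. For $k=0,\dots,K-1$, apply $\mathsf{Step}(q_k(x),\sigma_k)$ at every state to obtain $V_{k+1}$.
3. Return $V_K$ and $q_K$.

The client decrypts and takes $\pi(x)$ to be the index of a smallest entry of $q_K(x)$.

If the states are packed into slots, all followers run together by Hadamard products. Rotations then occur only in the affine maps. The server receives only ciphertexts, and its operations depend only on $(S,m,H,\varepsilon)$. The model is therefore protected by the semantic security of the cryptosystem, provided that decrypted results are not shared with the server.

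### C. Convergence and Error Analysis

**Theorem 1.** *Suppose that (A-1) or (A-2) holds and that $110H\beta\le\varepsilon\le1/2$. For all errors permitted by (M-1)–(M-3), and however long the iteration is continued,*

$$\|V_k-V^*\|\le\max\Big\{\Big(1-\frac1{10H}\Big)^k,\ \varepsilon\Big\}\qquad\text{for all }k\ge0. \tag{8}$$

*In particular, $\|V_K-V^*\|\le\varepsilon$. If $\varepsilon\le1/(6H)$, then also $\|V^\pi-V^*\|\le6H\varepsilon$.*

*Besides the $m$ affine maps of ordinary VI, an iteration uses fewer than $20m$ ciphertext–ciphertext products per state, in depth at most $13+3\lceil\log_2m\rceil$. The total depth is $O(H\log m\,\log(1/\varepsilon))$.*

*Proof:* Each $\sigma_k$ is admissible, because $1\ge\sigma_k\ge\varepsilon/(4.4H)\ge25\beta$. Also, $\sigma_{k+1}/\sigma_k\in[0.9,1]$. We prove by induction on $k$ that Lemma 4 applies to all steps before step $k$ and that

$$|V_k-V^*|\le E_k\xi. \tag{9}$$

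For $k=0$, (9) is the inequality $V^*\le\xi$.

Assume the claim for $k$. By (9), the entries of $V_k$ lie in $[-1,2]$, so those of $Q_u(V_k)$ lie in $[-1,3]$. Hence

$$\|q_k(x)-V_k(x)\|\le4+\beta\le4.5 .$$

If $k=0$, the cold start is valid because $\|q_0(x)\|\le1+\beta$. Then (5) holds with $(\bar q,\bar\sigma)=(q_0(x),\sigma_0)$. If $k\ge1$, the follower is ready for $(q_{k-1}(x),\sigma_{k-1})$. Since $\|A_u\|\le1$, Lemma 4 and (1) give

$$\|q_k(x)-q_{k-1}(x)\|\le\|V_k-V_{k-1}\|+2\beta\le0.56\sigma_{k-1}+0.08\sigma_{k-1}.$$

Thus (5) holds in this case too, and Lemma 4 applies to step $k$.

Take $\mu=V^*(x)$ and $\rho=E_k\xi(x)$. Lemma 1(i) and the identity $E_k/H=4.4\sigma_k$ give

$$|\varphi(q_k(x))-\mu|\le\rho-4.4\sigma_k+\beta\le\rho-4\sigma_k .$$

By (6) and $\xi\le1$,

$$|V_{k+1}(x)-V^*(x)|\le E_k\xi(x)-\frac{E_k}{10H}\le E_{k+1}\xi(x).$$

This completes the induction and proves (8).

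Since $E_K=\varepsilon$, every entry of $q_K$ is within $\varepsilon+\beta$ of the corresponding entry of $Q_u(V^*)$. Therefore

$$C_\pi+A_\pi V^*\le V^*+2(\varepsilon+\beta)\le V^*+3\varepsilon .$$

Lemma 1(ii), together with $V^\pi\ge V^*$, gives the policy bound.

The cost of an iteration is that of $\mathsf{Step}$ with $h=\lceil\log_2m\rceil$. The cold start adds depth $O(\log(2H))$, which is absorbed in the total. ∎

Ordinary discounted VI needs on the order of $H\ln(1/\varepsilon)$ iterations in the worst case for $H\ge2$. Theorem 1 therefore matches its operation count up to an absolute constant.

The error floor $O(H\beta)$ has the same form as that of the linear iteration in [1, Theorem 2]. Its order cannot be improved, because adding $\beta$ to every discounted cost shifts $V^*$ by $H\beta$. A precision of $\log_2(SH/\varepsilon)+O(1)$ bits thus suffices, and ties between actions require no special treatment.

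Under (A-1), the proof of (8) uses only that $T$ is a $\gamma$-contraction with fixed point in $[0,1]^S$, given at each state by a min–max formula of the $Q_u$. Hence (8) also holds for discounted turn-based stochastic games, and for robust MDPs with finitely many candidate transition laws per state–action pair.

## IV. EXTENSIONS BEYOND VALUE ITERATION

### A. Contractions in an Arbitrary Norm

Projected gradient methods contract in the Euclidean norm, so the coordinate-wise argument above does not apply to them. Followers nevertheless make the cost of an iteration independent of the accuracy.

Let $F(Z):=\varphi(Q_1(Z),\dots,Q_m(Z))$, where the min–max formula $\varphi$ acts coordinate-wise. Each $Q_u:\mathbb R^n\to\mathbb R^n$ is now any encrypted affine map whose linear part has infinity norm at most $G$, with $G\ge1$. Let $\|\cdot\|_*$ be a norm with $\|Z\|\le\|Z\|_*\le\kappa\|Z\|$.

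**Theorem 2.** *Suppose that $\|Z^*\|_*\le r\le1$, and that whenever $\|Z-Z^*\|_*\le r$,*

$$\max_u\|Q_u(Z)\|\le1,\qquad\|F(Z)-Z^*\|_*\le(1-1/H)\|Z-Z^*\|_* .$$

*Let $r,G,H,\kappa$ be public, and let $250H\kappa\beta\le\varepsilon\le1/2$. Then an encrypted program computes $Z$ with $\|Z-Z^*\|_*\le\varepsilon$. It evaluates each $Q_u$ at most $\lceil2H\ln(1/\varepsilon)\rceil$ times and makes*

$$O\big(H\log(2GH\kappa)\log(1/\varepsilon)\big)$$

*follower calls per coordinate, with all coordinates processed in parallel.*

*Proof:* We first describe a *descent* from $\sigma'$ to $\tau$, for admissible scales $\tau\le\sigma'\le1/4$. Suppose that a follower is ready for $(q,\sigma')$, with $\|q\|\le1.1$ and $|z-\varphi(q)|\le4.4\sigma'$. Apply $\mathsf{Step}(q,\sigma)$ with $\sigma=\max\{0.9^j\sigma',\tau\}$ for $j=0,1,\dots$, and stop after the first step at scale $\tau$.

By (6) with $\mu=\varphi(q)$, the error is at most $4.4\sigma$ before each step and at most $3.96\sigma$ after it. In particular, $\|q-z\|\le3.3$ throughout, so (5) holds. The follower ends ready for $(q,\tau)$, with $|z-\varphi(q)|\le4\tau$.

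Now set

$$E_k:=r\Big(1-\frac1{2H}\Big)^k,\qquad\tau_k:=\frac{E_k}{10H\kappa},\qquad Z_0:=0 .$$

We run round $k$ as long as $E_k>\varepsilon$, so each $\tau_k$ used is admissible. We maintain $\|Z_k-Z^*\|_*\le E_k$. Round $k$ computes the values $q_k$ of the affine maps at $Z_k$, which satisfy $\|q_k\|\le1+\beta$. It then prepares a descent in one of two ways.

If $k=0$ or $5GE_{k-1}>1/4$, cold-start at $\sigma':=1/4$. The descent may begin, because $|0-\varphi(q_k)|\le1.1=4.4\sigma'$.

Otherwise, put $\sigma':=5GE_{k-1}$, and rescale from $(q_{k-1},\tau_{k-1})$ to $(q_{k-1},\sigma')$. We have

$$\|q_k-q_{k-1}\|\le2GE_{k-1}+2\beta\le0.6\sigma' ,$$

so one call of $\mathsf{Idle}(q_k,\sigma')$ makes the follower ready for $(q_k,\sigma')$. Also, $|z-\varphi(q_k)|\le4\tau_{k-1}+0.6\sigma'\le4.4\sigma'$, so the descent may begin.

In either case, descend to $\tau_k$, and let $Z_{k+1}$ be the vector of estimates. Then $\|Z_{k+1}-F(Z_k)\|\le4\tau_k+\beta\le5\tau_k$. Therefore

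$$\|Z_{k+1}-Z^*\|_*\le(1-1/H)E_k+5\kappa\tau_k=E_{k+1}.$$

There are at most $\lceil2H\ln(1/\varepsilon)\rceil$ rounds. For $k\ge1$, both cases have $\sigma'\le5GE_{k-1}\le10GE_k$. Hence $\sigma'/\tau_k\le100GH\kappa$, and the round takes $O(\log(2GH\kappa))$ calls. Round $0$ takes $O(\log(2H\kappa/r))$ calls and is run only if $r>\varepsilon$, so it is absorbed in the total. ∎

For example, input-constrained linear MPC minimizes $\frac12Z^\top MZ+b^\top Z$ over a box $Z_{\min}\le Z\le Z_{\max}$. If $(L/H)I\preceq M\preceq LI$, the projected gradient map

$$F(Z)=\max\{Z_{\min},\,\min\{Z_{\max},\,Z-(MZ+b)/L\}\}$$

contracts in the Euclidean norm with factor $1-1/H$. After the variables are scaled, Theorem 2 applies with $G=\kappa=\sqrt n$. The server solves the problem alone in depth $O(H\log(2nH)\log(1/\varepsilon))$, with $M$, $b$, and the box all encrypted.

### B. Arbitrary Min–Max Circuits

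We now drop the contraction assumption. A *min–max circuit* is an acyclic circuit with three kinds of gates $v$, each with a public gain $G_v\ge1$:

- the minimum or maximum of two nodes, with $G_v:=1$;
- the product of two nodes, with $G_v:=4$;
- an affine function of any number of nodes, whose public or encrypted weights have absolute sum at most $G_v$.

Each gate is $G_v$-Lipschitz in $\|\cdot\|$ for arguments in $[-2,2]$. Let $W$ be the number of wires. The *weighted depth* $D$ is the largest sum of $1+\log_2G_v$ along a path. For bounded gains, it is proportional to the number of layers.

An *$\eta$-evaluation* on a given input assigns a value to every gate, within $\eta$ of that gate applied to the values of its predecessors. This is the guarantee provided by unencrypted fixed-point arithmetic with rounding error $\eta$.

**Theorem 3.** *Let $110\beta\le\eta\le1/2$. For every min–max circuit, there is an encrypted program of depth*

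$$O(D+\log(1/\eta))$$

*with $O(W\log(1/\eta))$ scalar operations and the following property. On every input for which all $\eta$-evaluations keep all nodes in $[-1,1]$, the program outputs an $\eta$-evaluation. The implied constants are absolute.*

*Proof:* Every gate refines its output gradually, lagging behind its predecessors by a number of refinements that does not depend on $\eta$.

Let $E_k:=0.9^k$ and $\sigma_k:=E_k/4.4$, and let $K$ be the first index with $E_K\le\eta$. Then $\sigma_k$ is admissible for $k<K$, and $\beta\le E_K/2$.

For each node $v$, we compute values $v_0,\dots,v_K$, and we put $v_k:=v_K$ for $k>K$. For an input node, the sequence is constant. For a gate $v$, let $v^*$ be the exact gate applied to the final values of its predecessors. We prove, in topological order, that

$$|v_k-v^*|\le E_k\qquad(0\le k\le K). \tag{10}$$

For $k=K$, this says that the final values form an $\eta$-evaluation.

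Suppose that (10) holds for all gates before $v$. Their final values extend to an $\eta$-evaluation of the whole circuit, by evaluating the remaining gates exactly. Hence $|v^*|\le1$, and each predecessor $v'$ of $v$ satisfies

$$|v'_K|\le1,\qquad|v'_k-v'_K|\le2E_k\quad\text{for all }k\ge0. \tag{11}$$

*Product and affine gates.* Put $c_v:=\lceil10\ln(4G_v)\rceil$, so that $0.9^{c_v}\le1/(4G_v)$. Compute $v_k$ by applying the gate to the values $v'_{k+c_v}$. By (11), these values lie in $[-2,2]$ and are within $E_k/(2G_v)$ of the final ones. Hence $|v_k-v^*|\le E_k/2+\beta\le E_k$.

*Min and max gates.* Put $c_v:=32$ and $q_k:=(v'_{k+32},v''_{k+32})$, where $v',v''$ are the predecessors. Cold-start a follower at $(q_0,\sigma_0)$ and set $v_0:=0$. For $k<K$, let $v_{k+1}$ be its estimate after $\mathsf{Step}(q_k,\sigma_k)$. By (11),

$$\|q_k-(v'_K,v''_K)\|\le8.8\cdot0.9^{32}\,\sigma_k\le0.31\sigma_k .$$

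It follows that

$$\|q_k\|\le1.1,\qquad\|q_k-q_{k-1}\|\le0.62\sigma_{k-1},\qquad|\varphi(q_k)-v^*|\le0.31\sigma_k\le E_k-4\sigma_k .$$

Inequality (10) holds for $k=0$. If it holds for some $k<K$, then $|v_k|\le2$, so (5) is satisfied. Applying (6) with $\mu=v^*$ and $\rho=E_k$ gives

$$|v_{k+1}-v^*|\le E_k-0.44\sigma_k=E_{k+1}.$$

This proves (10).

*Cost.* Each gate is evaluated or stepped at most $K+1$ times, and each cold start has constant cost. This gives the operation count.

Let $B$ be an absolute constant bounding the depth of a cold start to $\sigma_0$, a two-input $\mathsf{Step}$, and a product or affine gate. Define $L_v:=0$ for inputs and $L_v:=1+c_v+\max_{v'}L_{v'}$ for gates. Then $L_v\in O(D)$. We claim that $v_k$, and the follower state from which it is read, have depth at most $B(k+L_v)$.

By induction over the gates, each operand $v'_{k+c_v}$ has depth at most $B(k+L_v-1)$. This proves the claim for product and affine gates, and for a follower after its cold start. A follower's state at index $k+1$ is computed from these operands and its state at index $k$, in additional depth at most $B$. The claim follows by induction on $k$.

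The final values thus have depth at most $B(K+L_v)\in O(D+\log(1/\eta))$. ∎

Theorem 3 applies to time-varying dynamic programming over $d$ stages with $m$ actions and values in $[0,1/2]$. There $D\in O(d\log m)$, and errors add along paths, so $\eta=\varepsilon/D$ suffices. The depth is $O(d\log m+\log(1/\varepsilon))$.

In the same way, a sorting network with $d$ layers needs depth $O(d+\log(1/\varepsilon))$. A ReLU network with $d$ layers, bounded activations, and weight matrices of infinity norm at most $G\ge1$ needs depth $O(d\log(2G)+\log(1/\varepsilon))$. In each case, the encryption precision is chosen so that $110\beta\le\eta$.

## V. LOWER BOUNDS AND COST COMPARISON

The following bounds concern programs that use additions and multiplications and receive the entries of the model, or the inputs of the circuit, as ciphertexts. They hold even with exact arithmetic and an unlimited number of operations.

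We use two published facts. First, a polynomial within $\varepsilon$ of $|t|$ on $[-1,1]$ has degree $\Omega(1/\varepsilon)$ as $\varepsilon\to0$ [22]. Second, a real polynomial within $1/3$ of the AND function on $\{0,1\}^\ell$ has degree at least $\sqrt{\ell/6}$ [23].

**Theorem 4.**

*(i) Computing $V^*$ within $\varepsilon$ under (A-1) requires depth $\log_2(1/\varepsilon)-O(1)$, even with one state and two actions. The same holds for the minimizer of a scalar box-constrained quadratic program.*

*(ii) Let $H\ge2$, $m\ge2$, and $\varepsilon\le1/100$, and put $n:=\lfloor(H-1)\ln(1/(3\varepsilon))\rfloor$. For some $S<2m^n$, computing $V^*$ within $\varepsilon$ under (A-1) requires depth at least*

$$\tfrac12(n\log_2m-\log_26)\in\Omega(H\log m\,\log(1/\varepsilon)).$$

*(iii) For every $d\ge3$, there is a circuit of weighted depth $d$ for which the task of Theorem 3 requires depth $\Omega(d+\log(1/\eta))$ whenever $\eta\le1/(6d)$.*

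*Proof:* Each output of a program of depth $j$ is a polynomial of degree at most $2^j$ in the inputs.

(i) Give the two actions costs $\theta/H$ and $1/(2H)$, with $\theta\in[0,1]$. Then

$$V^*=\min\{\theta,\tfrac12\}=\tfrac12\big(\theta+\tfrac12-|\theta-\tfrac12|\big).$$

This is also the minimizer of $(Z-\theta)^2$ over $[0,\frac12]$. The first fact gives $2^j\in\Omega(1/\varepsilon)$.

(ii) Let the states form a complete $m$-ary tree of height $n$. At an inner state, each action moves to a different child at no cost. At leaf $i$, every action stays at that leaf and costs $\theta_i/H$, where $\theta_i\in\{0,1\}$. The value of the root is $\gamma^n\,\mathrm{AND}(\theta)$.

Since $\ln(1/\gamma)\le1/(H-1)$, we have $\gamma^n\ge3\varepsilon$. The output at the root, divided by $\gamma^n$, is therefore within $1/3$ of the AND of $m^n$ bits. The second fact gives $2^j\ge\sqrt{m^n/6}$. The asymptotic form follows because $n\ge3$.

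(iii) Take a complete binary tree of min gates of height $d$, with inputs in $[0,\frac12]$. Every $\eta$-evaluation is within $d\eta\le1/6$ of the exact one, so it stays in $[-1,1]$. On inputs in $\{0,\frac12\}$, twice the root value is within $1/3$ of an AND of $2^d$ bits. Hence $j\ge\frac12(d-\log_26)$.

A bottom gate with inputs $\theta\in[0,\frac12]$ and $\frac14$ gives $j\ge\log_2(1/\eta)-O(1)$, as in (i). The two bounds together prove the claim. ∎

Table I summarizes the results.

**TABLE I.** Order of the total depth, for a fixed number of actions.

| Problem | Separate comparisons [10] | This paper | Lower bound |
|---|---|---|---|
| MDP, any number of states | $H\log\frac1\varepsilon\,\log\frac H\varepsilon$ | $H\log\frac1\varepsilon$ | $H\log\frac1\varepsilon$ |
| Box-constrained quadratic program | $H\log\frac1\varepsilon\,\log\frac{nH}\varepsilon$ | $H\log\frac1\varepsilon\,\log(2nH)$ | $\log\frac1\varepsilon$ |
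| Circuit with $d$ layers of bounded gain | $d\log\frac1\eta$ | $d+\log\frac1\eta$ | $d+\log\frac1\eta$ |

Two limitations should be noted. First, Theorem 4(ii) uses exponentially many states. It shows that Theorem 1 is optimal among bounds independent of $S$, but it does not exclude a better dependence on $H$ for small models. The dependence on $\varepsilon$ is optimal for every $S$, by part (i).

Second, the results are asymptotic, and we report no implementation. The constants were chosen to keep the proofs short. With two actions, Theorem 1 spends about $170$ levels per iteration of ordinary VI, which is more than an optimized separate comparison [11] needs at common precisions. The constants in Theorems 2 and 3 are larger.

## VI. CONCLUSION

We showed that the minimum in the Bellman equation costs only a constant factor under homomorphic encryption. Encrypted Tracking VI solves general stochastic MDPs without regularization or interaction, and it attains the optimal state-independent depth and an error floor of optimal order. More generally, the logarithmic depth of an accurate comparison needs to be paid only once in a circuit.

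Three questions remain open. The first is how far the constants can be reduced, for example by minimax polynomials in place of Newton steps. The second is whether the factor $\log(2GH\kappa)$ in Theorem 2 can be removed. The third is the optimal dependence of the depth on $H$ when the number of states and the number of operations are both polynomial in $H$.
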